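# RANKING FROM COUNTEREXAMPLES: THE LEADING CONSTANT EXCEEDS ONE, AND THE EVENTUAL REVERSAL OF THE COMPARISON WITH SORTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Q(n)$ be the number of proposals an optimal deterministic learner needs to find a linear order on $n$ items, when each wrong proposal is answered by a misordered pair of the adversary's choice. The values of $Q(n)$ are known for $n\le7$. None exceeds $\lfloor\log_2 n!\rfloor+1$, and at $n=7$ the game is strictly cheaper than comparison sorting. We prove that both phenomena stop: the limit
$$c=\lim_{n\to\infty}\frac{Q(n)}{n\log_2 n}$$
exists, and $c>1.001$. So for all large $n$ the game is harder than sorting by a constant factor, and the same factor separates proper from improper learners, even without lies. This answers two open questions on the game started from a poset, both negatively. For the game with at most $k$ lies we show that the value is exactly $n(k+1)$ whenever $n\ge2$ and $k\ge n^2-3n+1$. All proofs can be checked by hand.

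## 1. Introduction

**The game.** In the model of Alon, Moran and Moran [1], a learner looks for a hidden ranking of $n$ items. In each round it proposes a ranking. The adversary either confirms the proposal or returns a pair that the proposal and the target order differently. Except in Section 7, all answers are truthful. As in [9], $Q(n)$ is the optimal worst-case number of proposals of a deterministic learner, the confirmed one included, and $S(n)$ is the optimal worst-case number of comparisons for sorting. Logarithms are to base 2 unless a base is shown.

The order of growth is $Q(n)=\Theta(n\log n)$, and [1] asks for the leading constant. The methods of [1] place it between $1$ and $1/\log\frac{e}{e-1}<1.512$, as we recall in Section 2. The main theorem of [9] gives the first exact values:

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $Q(n)$ | 1 | 2 | 3 | 5 | 7 | 10 | 12 |
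| $\lfloor\log n!\rfloor+1$ | 1 | 2 | 3 | 5 | 7 | 10 | 13 |
| $S(n)$ | 0 | 1 | 3 | 5 | 7 | 10 | 13 |

That paper also reports that the game started from a poset $P$ with $e(P)$ linear extensions has value at most $\lfloor\log e(P)\rfloor+1$ whenever $P$ has at most seven points. It asks whether this is always so. A positive answer would make the leading constant $1$.

**What this paper does.** We decide the comparison with sorting for all sufficiently large $n$. The outcome is the opposite of the one at seven.

**Main theorem.** *The limit $c=\lim_{n\to\infty} Q(n)/(n\log n)$ exists, and*
$$c\ \ge\ \frac1{\log 1.9986}\ >\ 1.001 .$$
*In particular $Q(n)>1.001\,S(n)$ for all sufficiently large $n$.*

An adversary that picks one pair and contradicts the proposal on it cannot force more than $\log n!$ counterexamples. To do better it needs *majority cycles*: cycles of relations, each of which holds in more than half of the surviving rankings. One such cycle saves only a fraction of a bit, so a change in the leading constant requires them in a constant fraction of the rounds. Our adversary builds a cycle on four items and a pivot, uses it, and then separates the four items so that they can be used again with new partners. The main work is to show that building and separating cost less than the cycle gains.

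**An older literature on majority cycles.** Fishburn [3] showed that majority cycles occur among the linear extensions of a poset. Gehrlein and Fishburn [4] found that they need nine points, so they are absent from the range computed in [9]. Gupta [7] has carried the census to fourteen points. These results concern a single poset, whereas we need cycles to recur against every learner.

Answering along a cycle is an idea of [1], where it is used against lies, and of the adversary certificates of [9, Proposition 3.2]. Representing linear extensions by volume goes back to Stanley [11], and Kahn and Linial [8] applied the Brunn–Minkowski inequality in that setting. Confining each item to a shrinking interval is in the spirit of the sorting adversary of Atallah and Kosaraju [2]. Improper learning of total orders was studied by Goldman, Rivest and Schapire [5]. We know of no earlier lower bound on $Q(n)$ that exceeds $\lfloor\log n!\rfloor+1$ for any $n$.

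**Results.**

- *The leading constant exists* (Section 4). It is the supremum of $(Q(n)-1)/(n\log n)$ (Theorem 4.1).
- *Many items* (Section 5). The constant exceeds $1.001$ (Theorem 5.1), and the sorting pattern holds for only finitely many $n$ (Corollary 5.2).
- *Starting from a poset* (Section 6). The inequality proposed in [9] is false, and the answer to [9, Question 9.2] is no (Theorem 6.1).
- *Lies* (Section 7). For every $n$ we find the exact value for all but finitely many $k$ (Theorem 7.1). This determines the slope asked for in [9, Question 9.3].
- *Method* (Section 3). We give a certificate format in which one finite object bounds $Q(n)$ for all large $n$.

Section 8 says what the proofs depend on, and Section 9 lists what remains open.

## 2. Preliminaries

We record a counterexample as the relation "$u$ precedes $v$" that it asserts. Against a deterministic learner the adversary need not fix a target in advance. It is enough that some ranking obeys all the relations returned. Put
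$$q(n)=Q(n)-1 .$$
This is the largest number of counterexamples the adversary can force. The quantities $Q(P)$ and $q(P)$ are defined likewise when the target is known to extend the poset $P$.

Every proposal contradicts at least one relation of a directed cycle of items. So an adversary may name a cycle and return an edge of it, provided it can continue whichever edge that turns out to be.

**The known bounds.** Forcing the learner through binary insertion, an instance of the comparison-tree argument of [1], gives $q(n)\ge\sum_{i\le n}\lfloor\log i\rfloor=n\log n-O(n)$. The centroid learner of [1, Section 2], which rests on Grünbaum's theorem [6], loses at least a fraction $1/e$ of the surviving rankings with each counterexample. Hence
$$q(n)\le \frac{\log n!}{\log\frac{e}{e-1}} . \tag{1}$$
An *improper* learner may propose any orientation of the pairs. By following the majority on each pair, it needs at most $\lfloor\log n!\rfloor+1$ proposals. This is the halving algorithm [10].

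**A geometric fact.** If $C\subset\mathbb R^m$ is a bounded open convex set, then
$$s\mapsto\operatorname{vol}\{x\in C:x_1<s\}$$
is continuous, nondecreasing and log-concave. Log-concavity follows from the Brunn–Minkowski inequality $\operatorname{vol}((1-\theta)X+\theta Y)\ge(\operatorname{vol}X)^{1-\theta}(\operatorname{vol}Y)^\theta$.

## 3. The certificate format and the cost of a forest

Give each item $u$ of a finite set $X$ a coordinate $x_u\in(0,1)$. A *term* is a coordinate or a number in $(0,1)$. A *region* is a nonempty subset of $(0,1)^X$ defined by finitely many strict inequalities between terms. A *box* is a region that is a product of open intervals.

A *cycle* $z_1\to\dots\to z_k\to z_1$ is a cyclic list of $k\ge2$ distinct terms. Its *edges* are the inequalities $z_1<z_2,\ \dots,\ z_k<z_1$. A cycle of length two is a *cut*.

**Definition 3.1.** A *plan* for a region $K$ is a finite rooted tree whose nodes are labelled by regions, with $K$ at the root, such that:

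- each internal node carries a cycle and has one child for each edge, labelled by the part of the node's region where that edge holds;
- each leaf carries a box contained in its region.

Fix $\gamma>1$. The *value* of a plan is the minimum of $\gamma^d\operatorname{vol}B$ over its leaves, where $d$ is the depth of the leaf and $B$ is its box. Let $V(K)\in(0,\infty]$ be the supremum of the values of all plans for the regions $K\times(0,1)^j$, $j\ge0$.

The extra coordinates stand for fresh items that the adversary may call on.

**Proposition 3.2** (Rules)**.**

1. *$V(K)\ge\operatorname{vol}B$ for every box $B\subseteq K$.*
2. *$V(K\times K')\ge V(K)V(K')$ for regions on disjoint sets of items, and $V(K\times(0,1)^j)=V(K)$.*
3. *If the edges of a cycle define nonempty parts $K_1,\dots,K_k$ of $K$, then $V(K)\ge\gamma\min_iV(K_i)$.*
4. *$V$ is unchanged by renaming the items, and by the reflection $x_u\mapsto1-x_u$ of all coordinates.*

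*Proof.* For rule 1, use a plan with one node. For rule 2, attach a plan for $K'$ at each leaf of a plan for $K$, with disjoint fresh items. Depths add and volumes multiply. The equality then follows from rule 1 and the definition of $V$. For rule 3, pad plans for the $K_i$ so that they use the same fresh items, and join them under a new root. For rule 4, transport the plan, reversing each cycle in the case of the reflection. □

**Proposition 3.3** (Soundness)**.** *If $V((0,1)^2)>1$, then $q(n)\ge(1-o(1))\,n\log_\gamma n$.*

*Proof.* Fix a plan of value $w>1$ for some cube $(0,1)^m$. Every leaf has depth at least one, since boxes have volume at most one. Fix an integer $h\ge3$ with $(1-2/h)^m w\ge1$. Implied constants below depend only on the plan and on $h$.

*Standard intervals.* Call a subinterval of $(0,1)$ *standard* if it has the form $(i2^{-j},(i+l)2^{-j})$ with integers $i,j\ge0$ and $1\le l\le2h$. Every open interval $I\subseteq(0,1)$ contains a standard interval of length at least $(1-2/h)|I|$. To see this, choose $j$ with $h\le2^j|I|<2h$ and round both ends inward to multiples of $2^{-j}$.

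Put $N=n/\log n$, and call a standard interval *long* if its length is at least $1/N$. A long interval has $2^j\le2hN$, and each $j$ contributes at most $2h\cdot2^j$ intervals. So there are at most $8h^2N$ long intervals.

*Pivots.* For a long interval $I$, let $f_I$ be the increasing affine bijection from $(0,1)$ to $I$. Consider the numbers $f_I(t)$, where $I$ is long and $t$ is a number occurring in a cycle of the plan. There are $O(N)$ of them. For each, set aside one of the $n$ items as a *pivot* placed at that number.

The other $n-O(N)$ items are *free*. Each free item holds a standard interval, initially $(0,1)$. The adversary maintains this invariant:

> Every placement of the free items in their intervals, with the pivots at their numbers, satisfies all relations returned so far.

*A run.* As long as some long interval $I$ is held by at least $m$ free items, the adversary picks $m$ of them and follows the image of the plan under $f_I$. At an internal node, the terms of the cycle correspond to distinct items, so the learner's proposal contradicts one of the edges. The adversary returns that edge and moves to the corresponding child.

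During the run, all returned relations are satisfied whenever the $m$ items are placed in the image of the current region and the other free items in their intervals. These placements form a nonempty open set, so in one of them all $n$ items have distinct positions. The ranking it induces obeys every answer. Thus the answers are legal.

At a leaf of depth $d$ with box $B$, each of the $m$ items receives its side of $f_I(B)$, rounded inward to a standard interval as above. This restores the invariant. The run has produced $d$ counterexamples, and it has multiplied the product of the lengths of all held intervals by at least
$$(1-2/h)^m\operatorname{vol}B\ \ge\ \gamma^{-d}.$$

*Counting.* Play against an optimal learner. There are at most $q(n)$ counterexamples and each run produces at least one, so the runs come to an end. At that point the product of the lengths is at least $\gamma^{-q(n)}$. Each long interval is then held by fewer than $m$ items, so $n-O(N)$ free items hold intervals shorter than $1/N$. Therefore
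$$q(n)\ge(n-O(N))\log_\gamma N=(1-o(1))\,n\log_\gamma n.\qquad\square$$

A plan must end in boxes, so each relation it creates between two coordinates must eventually become redundant. The next proposition bounds the cost of this. From now on,
$$\beta=1.9986,\qquad\lambda=\beta^2-\beta-1=0.99580196,\qquad\gamma>\beta .$$
A *forest region with $\ell$ relations* is a region of the form
$$\{x\in B: x_u<x_v\text{ for all }(u,v)\in E\},$$
where $B$ is a box and $E$ is an orientation of a forest with $\ell$ edges.

**Proposition 3.4** (Forests)**.** *Every forest region $K$ with $\ell$ relations satisfies $V(K)\ge\lambda^\ell\operatorname{vol}K$.*

*Proof.* Fix the number $m$ of items and induct on $\ell$. The case $\ell=0$ is rule 1. For $\ell\ge1$ put
$$t=\min\Big\{1,\ \inf_K\frac{V(K)}{\lambda^\ell\operatorname{vol}K}\Big\},$$
where $K$ ranges over the forest regions on $m$ items with $\ell$ relations. We must show that $t=1$.

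*Step 1: $t>0$.* The endpoints of the sides of $B$ divide $(0,1)$ into at most $2m+1$ intervals. Up to a null set, $K$ is a union of at most $(2m+1)^m m!$ cells, each of which specifies the interval of every coordinate and the order of the coordinates. Take a largest cell. Whenever an interval contains $i\ge1$ coordinates, split it into $i$ equal parts and assign the parts to those coordinates in order. The result is a box inside the cell, with at least $m^{-m}$ times the volume of the cell. By rule 1, $t>0$.

*Step 2: two cuts.* Let $v$ be a leaf of the forest and $u$ its neighbour. By reflection we may assume that their relation is $x_u<x_v$. Since $1/\beta+1/\beta^2+\lambda/\beta^2=1$, continuity lets us choose first $\tau$ and then $\sigma$ so that
$$K_1=K\cap\{x_u>\tau\},\quad K_2=K\cap\{x_u<\tau,\ x_v<\sigma\},\quad K_3=K\cap\{x_u<\tau,\ x_v>\sigma\}$$
have the fractions $1/\beta$, $1/\beta^2$ and $\lambda/\beta^2$ of the volume of $K$. In particular,
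$$\operatorname{vol}K_3<\operatorname{vol}K_2<\operatorname{vol}K_1. \tag{2}$$

*Step 3: $\sigma\ge\tau$.* Suppose instead that $\sigma<\tau$. Let $(\alpha,\omega)$ be the side of $B$ belonging to $v$. As $K_1$ and $K_2$ are nonempty, $\alpha<\sigma<\tau<\omega$. Put $\delta=\omega-\tau$.

Let $C$ be the region on the items other than $v$ that is defined by the constraints not involving $v$. Put $F(s)=\operatorname{vol}\{x\in C:x_u<s\}$. Then $F(\tau)>0$, because $K_2$ is nonempty. By the geometric fact of Section 2, $\ln F$ has a supporting line at $\tau$, of some slope $\kappa\ge0$. That is,
$$F(s)\le F(\tau)e^{\kappa(s-\tau)}\quad\text{for all }s. \tag{3}$$
Since $\sigma<\tau$, we have $K_3\supseteq K\cap\{x_u<\tau<x_v\}$ and $K_2\subseteq K\cap\{x_v<\tau\}$. Hence
$$\delta F(\tau)\le\operatorname{vol}K_3<\operatorname{vol}K_2\le\int_\alpha^\tau F(s)\,ds .$$
If $\kappa>0$, then (3) bounds the last integral by $F(\tau)/\kappa$. So in all cases $\kappa\le1/\delta$. Using (3) again,
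$$\operatorname{vol}K_1=\int_\tau^\omega\big(F(s)-F(\tau)\big)\,ds\le F(\tau)\int_0^\delta\big(e^{s/\delta}-1\big)\,ds=(e-2)\,\delta F(\tau)<\operatorname{vol}K_3 .$$
This contradicts (2).

*Step 4: conclusion.* By Step 3, the relation $x_u<x_v$ is implied in $K_3$ by $x_u<\tau\le\sigma<x_v$. So $K_3$ is a forest region with $\ell-1$ relations, while $K_1$ and $K_2$ are forest regions with $\ell$ relations. Apply rule 3 to the two cuts, the definition of $t$ to $K_1$ and $K_2$, and the induction hypothesis to $K_3$:
$$V(K)\ge\min\{\gamma V(K_1),\gamma^2V(K_2),\gamma^2V(K_3)\}\ge\min\Big\{\frac\gamma\beta\,t,\ \frac{\gamma^2}{\beta^2}\,t,\ \frac{\gamma^2}{\beta^2}\Big\}\,\lambda^\ell\operatorname{vol}K .$$
This holds for every $K$, so $t\ge\min\{1,(\gamma/\beta)t\}$. Since $t>0$ and $\gamma>\beta$, it follows that $t=1$. □

## 4. The leading constant exists

**Theorem 4.1.** *The limit $c=\lim_{n\to\infty}Q(n)/(n\log n)$ exists, and*
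$$c=\sup_{a\ge2}\frac{q(a)}{a\log a}<1.512 .$$

*Proof.* The adversary can play on a subset of the items by restricting each proposal to that subset. Playing on two disjoint subsets in turn gives $q(a+b)\ge q(a)+q(b)$. We also claim that
$$q(ab)\ge b\,q(a)+a\,q(b). \tag{4}$$
Split $ab$ items into $b$ groups of size $a$, and force $q(a)$ counterexamples in each group. Then fix in each group an order consistent with the answers, and let the $i$-th *layer* consist of the $i$-th items of all groups. Force $q(b)$ counterexamples in each of the $a$ layers. Listing the layers one after another, each in an order consistent with its own answers, gives a ranking that obeys all the answers. This proves (4).

Fix $a\ge2$. By (4) and induction, $q(a^j)\ge ja^{j-1}q(a)$. For large $n$, choose $j$ with $a^j\le n/\log n<a^{j+1}$. Then
$$q(n)\ge\lfloor n/a^j\rfloor\,q(a^j)\ge(n-a^j)\,j\,\frac{q(a)}a=(1-o(1))\,\frac{q(a)}{a\log a}\,n\log n .$$
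So the lower limit of $q(n)/(n\log n)$ is at least the supremum, and the limit exists. The numerical bound is (1). □

## 5. Many items

**Theorem 5.1.** $c\ge1/\log1.9986>1.001$.

*Proof.* Fix any $\gamma>\beta$. We show that $V((0,1)^2)>1$. Write $a,b,y,z$ for the coordinates of four items, and put
$$r=0.5016,\qquad s=0.7058,\qquad p=0.4258,\qquad p'=0.6389 .$$
Define the triangle $T$, its upper part $A$ and its middle part $M$ by
$$T=\{0<a<b<1\},\qquad A=T\cap\{b>s\},\qquad M=T\cap\{r<b<s\}.$$

*The certificate.* It consists of the six forest regions below. The first two are boxes, because $p'<s$.

| region | $\ell$ | volume | $\lambda^\ell\operatorname{vol}$ exceeds |
|---|---|---|---|
| $R_1=A\cap\{a<p\}$ | 0 | $p(1-s)=0.12527036$ | $0.125270$ |
| $R_2=A\cap\{p<a<p'\}$ | 0 | $(p'-p)(1-s)=0.06269402$ | $0.062694$ |
| $R_3=A\cap\{a>p'\}$ | 1 | $\frac{1-s^2}2-p'(1-s)=0.0629588$ | $0.062694$ |
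| $R_4=T\cap\{b<r\}$ | 1 | $r^2/2=0.12580128$ | $0.125272$ |
| $R_5=M\cap\{a>1-s\}$ | 1 | $(s-r)\big(\frac{s+r}2-(1-s)\big)=0.0631999$ | $0.062934$ |
| $R_6=\{(a,b)\in M,\ a<y<z<1\}$ | 3 | see below | $0.031373$ |

The forest of $R_6$ is the path $b,a,y,z$, and
$$\operatorname{vol}R_6=\int_r^s\!\!\int_0^b\frac{(1-a)^2}2\,da\,db=\frac{s-r}6-\frac{(1-r)^4-(1-s)^4}{24}>0.031774 .$$
The last column uses $\lambda>0.9958$ and $\lambda^3>0.9874$. On the other hand,
$$\beta^{-3}<0.125263,\qquad\beta^{-4}<0.062676,\qquad\beta^{-5}<0.031360 .$$
Proposition 3.4 therefore gives
$$V(R_1),V(R_4)\ge\beta^{-3},\qquad V(R_2),V(R_3),V(R_5)\ge\beta^{-4},\qquad V(R_6)\ge\beta^{-5}.$$
Put $t=\min\{1,\ \beta V(T),\ \beta^3V(M)\}$, which is positive.

*The region $A$.* Cut $a$ at $p$, and on the side $a>p$ cut it at $p'$. By rule 3,
$$V(A)\ge\min\{\gamma V(R_1),\gamma^2V(R_2),\gamma^2V(R_3)\}\ge\beta^{-2}.$$

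*The region $T$.* Cut $b$ at $s$, and on the side $b<s$ cut it at $r$. This gives
$$V(T)\ge\min\{\gamma V(A),\gamma^2V(R_4),\gamma^2V(M)\}\ge\gamma\,t\,\beta^{-2}. \tag{5}$$

*The region $M$.* Bring in two fresh coordinates $y,z$ and use the cut $y\to z\to y$. The two outcomes differ by a renaming, so $V(M)\ge\gamma V(M\times T')$, where $T'=\{0<y<z<1\}$. On $M\times T'$ use the cycle
$$y\ \to\ 1-s\ \to\ a\ \to\ y. \tag{6}$$
Its three edges lead to the following regions.

- The edge $y<1-s$ gives $M\times A'$, where $A'=T'\cap\{y<1-s\}$. The substitution $y=1-b$, $z=1-a$ shows that $A'$ is a reflected copy of $A$. By rules 2 and 4, $V(M\times A')\ge t\beta^{-3}\cdot\beta^{-2}$.
- The edge $1-s<a$ gives $R_5\times T'$, and $V(R_5\times T')\ge\beta^{-4}\cdot t\beta^{-1}$.
- The edge $a<y$ gives $R_6$, and $V(R_6)\ge\beta^{-5}$.

By rule 3,
$$V(M)\ge\gamma^2\,t\,\beta^{-5}. \tag{7}$$

*Conclusion.* By (5) and (7), both $\beta V(T)$ and $\beta^3V(M)$ are strictly greater than $t$. By the definition of $t$, this forces $t=1$. The cut $a\to b\to a$ now gives
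$$V((0,1)^2)\ge\gamma V(T)\ge\gamma/\beta>1 .$$
Proposition 3.3 yields $c\ge1/\log\gamma$ for every $\gamma>\beta$, and hence $c\ge1/\log\beta$. Finally,
$$\log\beta=1+\log(1-0.0007)\le1-\frac{0.0007}{\ln2}<0.999,$$
and $1/0.999>1.001$. □

**Corollary 5.2.** *For all sufficiently large $n$,*
$$Q(n)>1.001\,S(n)\qquad\text{and}\qquad Q(n)>1.001\,\big(\lfloor\log n!\rfloor+1\big).$$
*In particular, for such $n$ the best proper learner needs more than $1.001$ times as many proposals as the best improper learner.*

*Proof.* Binary insertion gives $S(n)\le n\lceil\log n\rceil$, and $\log n!\le n\log n$. Both inequalities now follow from $c>1.001$. The last statement uses the halving bound of Section 2. □

Together with Theorem 4.1, this proves the main theorem. It also shows that the equality of the proper and improper values, observed for $n\le7$ in [9, Remark 7.1], holds for only finitely many $n$.

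*Remark 5.3.* The gain comes from (6), the only cycle in the proof that is not a cut. Its edges hold on fractions of about $0.502$, $0.513$ and $0.516$ of $M\times T'$. The coordinate $y$ is the smaller of two uniform variables and is skewed to the right. Its median lies below the median of $a$, and yet $y$ exceeds $a$ more often than not.

## 6. Starting from a poset: halving does not bound the value

The two statements refuted here are left open in [9, Section 9], where they are reported to hold for all posets on at most seven points.

**Theorem 6.1.** (i) *There are finite posets with $Q(P)>\lfloor\log e(P)\rfloor+1$, and the difference is unbounded.*

(ii) *There is a finite poset, not a chain, in which every incomparable pair has an orientation that lowers the value of the game by at least two.*

*Proof.* For (i), apply Corollary 5.2 to large antichains.

Suppose (ii) is false. We show by induction on $e(P)$ that $e(P)\ge2^{q(P)}$ for every $P$, which contradicts (i). A chain has $q(P)=0$. Any other poset has an incomparable pair whose two orientations give posets $P_1,P_2$ with $q(P_i)\ge q(P)-1$. Then $e(P)=e(P_1)+e(P_2)\ge2^{q(P)}$. □

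## 7. Exact values with lies

Now allow at most $k$ untruthful counterexamples. As in [9, Remark 7.2], let $Q(n,k)$ be the value for a deterministic learner that knows $k$. Record the assertion "$u$ precedes $v$" as an arc $u\to v$. A ranking is *live* if it contradicts at most $k$ of the recorded arcs, counted with multiplicity. The adversary must keep some ranking live, and $Q(n,k)-1$ is the number of counterexamples it can force.

**Theorem 7.1.** *Let $n\ge2$ and $k\ge0$. Then*
$$n(k+1)\le Q(n,k)\le nk+\binom n2+1,$$
*and the upper bound is achieved without knowing $k$. If $k\ge n^2-3n+1$, then $Q(n,k)=n(k+1)$.*

*Proof.* The lower bound is the cycle argument of [1], counted exactly. Fix a directed cycle through all the items, and always return an arc of it that the proposal contradicts. After $n(k+1)-1$ rounds some arc has been returned at most $k$ times. The ranking that contradicts only that arc is still live.

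*The basic learner.* The learner keeps an acyclic digraph $D$, initially empty, and proposes a linear extension of it. It adds the returned arc to $D$. If this creates a directed cycle, it deletes the arcs of a shortest one. Every cycle passes through the new arc, so $D$ is acyclic again.

The new arc contradicts the proposal, so it was not already in $D$. Thus $D$ has at most $\binom n2$ arcs after each round. Every ranking contradicts an arc of each deleted cycle, so at most $k$ cycles are deleted. This gives at most $nk+\binom n2$ counterexamples.

If a deleted cycle has length $n$, then $D$ is left empty, because any further arc would have produced a shorter cycle.

*The switch.* Now let $k\ge n^2-3n+1$. Modify the learner so that, from the first moment at which $D$ is empty and at most $n$ rankings are live, it always proposes a live ranking.

Suppose the switch occurs after $j$ cycles have been deleted. There have then been at most $nj$ counterexamples. Let $\nu(\pi)$ be the number of recorded arcs that $\pi$ contradicts. Every ranking has $\nu(\pi)\ge j$, so
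$$\sum_{\pi\text{ live}}\big(k+1-\nu(\pi)\big)\le n(k+1-j).$$
Each later counterexample contradicts the live proposal and lowers this sum by at least one. The sum must stay positive. So there are at most $n(k+1)-1$ counterexamples in all.

*The switch cannot be avoided.* Suppose that $n(k+1)$ counterexamples are returned without a switch, and let $\pi$ be live at the end. Let $H$ be the directed cycle that visits all items in the order $\pi$, and let $h$ be the number of deleted cycles equal to $H$.

Any other cycle, of which $\pi$ contradicts $i\ge1$ arcs, has length at most $(n-1)i$. For $i=1$ this holds because length $n$ would force the cycle to be $H$. For $i\ge2$ it holds because $n\le2(n-1)$. Counting all recorded arcs gives
$$n(k+1)\le nh+(n-1)(k-h)+\binom n2 .$$
Hence $2h\ge2k-(n^2-3n)\ge k+1$, and in particular $h\ge1$.

When the last copy of $H$ was deleted, $D$ became empty. At that moment no ranking contradicting two arcs of $H$ was live, since $2h>k$. Exactly $n$ rankings contradict only one arc of $H$. So the learner switched, which is a contradiction. □

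The theorem agrees with the computed values $Q(2,k)=2,4,6$ for $k=0,1,2$ and $Q(3,k)=6,9,12$ for $k=1,2,3$ in [9, Remark 7.2].

## 8. Verification

Nothing in this paper is machine-checked, and no proof relies on a computer search. The lower bound in the main theorem uses the Brunn–Minkowski inequality and the rational arithmetic displayed in the proof of Theorem 5.1. The bound $c<1.512$ comes from [1]. The computations of [4] and [9] are used only for comparison and in the remark on $Q(8)$ below.

## 9. The frontier

**Question 9.1.** What is $c$?

We have shown that $1.001<c<1.512$. We have not improved the upper bound. The certificate of Section 5 was chosen to be short, and we do not expect it to be optimal.

**Question 9.2.** What is the least $n\ge3$ with $Q(n)>S(n)$?

Our proof gives no useful estimate. The answer is at least nine. By [4], the majority relation of a poset on at most eight points is acyclic. A proper learner can therefore halve at every step, and $Q(8)\le\lfloor\log8!\rfloor+1=16\le S(8)$. In the other direction, the adversary can force eleven counterexamples on seven items [9], fix a consistent order, and force three more while inserting the eighth. So $Q(8)\in\{15,16\}$.

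**Question 9.3.** From which $k$ onward is $Q(n,k)=n(k+1)$?

Theorem 7.1 gives a quadratic threshold. Since $Q(n,k)\ge Q(n)$, the threshold is at least $(c-o(1))\log n$.
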